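\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\OP}{O_{\mathrm{P}}}
\newcommand{\oP}{o_{\mathrm{P}}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cond}[prop]{Condition}
\numberwithin{equation}{section}

\title{Characterizing the abrupt distributional changes detected by tests based on probability weighted moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
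\maketitle

\begin{abstract}
Kojadinovic and Naveau test for changes in a series of block maxima by monitoring the location, scale or shape of a generalized extreme value (GEV) distribution, fitted from three probability weighted moments (PWM) or three generalized ones (GPWM). We ask which changes escape these six tests. Consider independent observations with continuous distributions and finite means, and finitely many changes at fixed fractions of the sample. We show that the PWM scale test and each of the three GPWM tests are consistent against every such alternative, even when none of the monitored moments changes. When a moment of order greater than two exists, we determine exactly which of these alternatives the other two tests miss. The PWM location test misses none in which all distributions are GEV. Under uniform moment and compactness conditions, we also obtain the sharp detection boundary of the PWM tests used together. By contrast, some gradual changes are missed by all six tests.
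\end{abstract}

\section{Introduction}

A series of annual or seasonal maxima is commonly summarized by the location $\mu$, the scale $\sigma>0$ and the shape $\xi$ of a fitted generalized extreme value (GEV) distribution. Its cumulative distribution function (c.d.f.) is
$$
G_{\mu,\sigma,\xi}(x)=\exp\Big\{-\Big(1+\xi\,\frac{x-\mu}{\sigma}\Big)_+^{-1/\xi}\Big\},\qquad x\in\R,
$$
the case $\xi=0$ being understood as a limit. Such a summary presupposes that the maxima have a common distribution. To check this, \citet{KN} introduced tests of the {\em cumulative sum} (CUSUM) type \citep[see][]{CH}. Each test splits the series at every possible time, estimates one of the three parameters on both sides, and retains the largest weighted difference. The estimates come from three {\em probability weighted moments} (PWM), as in \citet{HWW}, or from three generalized ones (GPWM), as in \citet{DGNR}. The six resulting tests do not require the observations to be GEV distributed. Their authors derived the null limit of the PWM statistics, conjectured that of the GPWM statistics, and assessed power by simulation.

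Our question is: {\em which distributional changes escape these tests?} Each test monitors a single number, so one expects it to miss every change that preserves that number. The same expectation leads one to read a small p-value as evidence of a change in the corresponding parameter.

This expectation is wrong. Suppose that the observations are independent, with continuous distributions and finite means, and that the distribution changes finitely many times, at fixed fractions of the sample. We prove that the p-values of the PWM scale test and of all three GPWM tests then tend to zero, {\em whatever the changes are}. The same holds for the other two tests outside explicit exceptional sets. In particular, a fixed shift in the location of a GEV distribution with finite mean is eventually reported by all six tests. On the other hand, we construct gradual changes that none of them detects consistently.

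The tests gain this unintended power because, at most splitting times, at least one subsample mixes several distributions. The closest earlier work is that of \citet{DVW}, who study this effect for CUSUM tests based on $U$-statistics when the distribution changes once. Their limits contain a mixing term, called the eccentricity, which a change in mean makes positive for the variance and for Gini's mean difference \citep[for the latter test, see][]{GVW}. For Gini's mean difference the mixing term is a multiple of the energy distance \citep{SR}, so the consistency of that test against a single change follows from known facts. Tests designed to detect arbitrary changes use this distance directly \citep{MJ} or compare entire empirical c.d.f.s \citep{HKQ}.

Two further difficulties arise here. A GEV parameter is a nonlinear function of three moments, whose mixing terms can cancel. Moreover, with several changes both subsamples are mixtures, and their effects can cancel as well. We overcome both by analytic continuation in the splitting time. On an interval where the distribution is constant, the two subsample distributions are given by explicit formulas. When these are extrapolated to the left, one remains a c.d.f.\ and the other does not, and we show that the two fitted parameters cannot then continue to agree.

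Sections~\ref{sec:PWM} and~\ref{sec:GPWM} treat the PWM and GPWM tests, respectively. Section~\ref{sec:small} gives a sharp detection boundary and the gradual changes just mentioned. Section~\ref{sec:illus} specializes the results to GEV data. The proofs are in the appendices. Throughout, $\|\cdot\|_a$ is the norm of $L^a(\R)$, and integrals without limits are Lebesgue integrals over $\R$.

\section{The PWM method and the changes that it detects}
\label{sec:PWM}

\subsection{Test statistics}

Let $\CC$ be the set of continuous c.d.f.s with finite mean, and let $\nu_j(v)=v^{j-1}$, $j\in\{1,2,3\}$. For any c.d.f.\ $F$ with finite mean, put
\begin{equation}
\label{eq:beta}
\beta_j(F)=\int_0^1F^{-1}(v)\nu_j(v)\,\dd v .
\end{equation}
We write $\lambda=2\beta_2-\beta_1$ and $r=(3\beta_3-\beta_1)/\lambda$, so that
\begin{equation}
\label{eq:lambda}
\lambda(F)=\int F(1-F),\qquad \lambda(F)\,r(F)=\int F(1-F^2).
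\end{equation}
Thus $\lambda$ is half of Gini's mean difference. The PWM method defines $(\mu,\sigma,\xi)$ by
\begin{equation}
\label{eq:sys}
\frac{3^\xi-1}{2^\xi-1}=r,\qquad \sigma=\lambda\,c(\xi),\qquad \mu=\beta_1-\lambda\,d(\xi),
\end{equation}
where
$$
c(\xi)=\frac{\xi}{(2^\xi-1)\Gamma(1-\xi)}\qquad\mbox{and}\qquad d(\xi)=\frac{1-1/\Gamma(1-\xi)}{2^\xi-1}
$$
are analytic on $\R$. The map $\xi\mapsto(3^\xi-1)/(2^\xi-1)$ is an analytic bijection from $\R$ onto $(1,\infty)$ with positive derivative. Hence~\eqref{eq:sys} defines analytic functions $g_\mu$, $g_\sigma>0$ and $g_\xi<1$ of $\bm\beta=(\beta_1,\beta_2,\beta_3)$ on the open set $\DD_\xi=\{\lambda>0,\ 1<r<2\}$. By~\eqref{eq:lambda}, this set contains $\bm\beta(F)$ for all $F\in\CC$ \citep[Proposition~2.1]{KN}. We abbreviate $g\{\bm\beta(F)\}$ to $g(F)$. Our results concern these exact functions, rather than the numerical approximations used in software.

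For a subsample $X_k,\dots,X_l$ of size $m\ge3$ with order statistics $X_{(1)}\le\dots\le X_{(m)}$, the estimator $\hat{\bm b}_{k:l}$ of \citet{LMW} has components
$$
\hat b_{j,k:l}=\frac1m\sum_{i=1}^m\binom{i-1}{j-1}\binom{m-1}{j-1}^{-1}X_{(i)},\qquad j\in\{1,2,3\}.
$$
It belongs to $\DD_\xi$ when there are no ties \citep[Appendix~B]{HWW}. The statistics of \citet{KN} are
$$
T_{g,n}=\max_{3\le k\le n-3}\frac{k(n-k)}{n^{3/2}}\big|g(\hat{\bm b}_{1:k})-g(\hat{\bm b}_{k+1:n})\big|,\qquad g\in\{g_\mu,g_\sigma,g_\xi\}.
$$
To studentize them, fix $\gamma\in(-1,0]$, put $U_i=(\mbox{rank of }X_i+\gamma)/n$, and let $\hat\sigma_{g,n}^2$ be the sample variance of the $n$ numbers $\sum_j\partial_jg(\hat{\bm b}_{1:n})Y_{j,i}$, where
\begin{equation}
\label{eq:Y}
Y_{j,i}=X_i\nu_j(U_i)+\frac1n\sum_{l=1}^nX_l\nu_j'(U_l)\1(X_i\le X_l).
\end{equation}
The p-value is obtained by referring $Z_{g,n}=T_{g,n}/\hat\sigma_{g,n}$ to the Kolmogorov distribution. We call the test {\em consistent} if $Z_{g,n}\to\infty$ in probability, that is, if its p-value tends to zero.

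\subsection{Alternatives and their drifts}

The observations form a triangular array, whose row index is omitted. Fixed alternatives are described by the first condition below, and alternatives depending on $n$ by the second.

\begin{cond}
\label{cond:path}
The variables $X_1,\dots,X_n$ are independent and $X_i$ has c.d.f.\ $F_{i/n}$. The path $u\mapsto F_u\in\CC$, $u\in[0,1]$, is continuous for the distance $\|F-G\|_1$, except at finitely many points where it has one-sided limits.
\end{cond}

\begin{cond}
\label{cond:class}
The variables $X_1,\dots,X_n$ are independent and $X_i$ has c.d.f.\ $F_{n,i}\in\FF$. Here $\FF\subset\CC$ is a fixed convex and weakly compact set such that $\sup_{F\in\FF}\int|x|^p\,\dd F(x)<\infty$ for some $p>2$.
\end{cond}

Under Condition~\ref{cond:path}, the alternative is {\em abrupt} if $F_u=H_j$ for $u\in(t_{j-1},t_j]$, where $0=t_0<\dots<t_q=1$, $q\ge2$ and $H_j\ne H_{j+1}$. The $H_j$ are its {\em regimes}. More generally, the path has a {\em plateau} if it is constant on some nonempty open interval, with a value different from $\bar F=\int_0^1F_u\,\dd u$. Every abrupt alternative has a plateau.

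For $s\in(0,1)$ and a functional $f$, define the two subsample distributions and the {\em drift} by
$$
F_s^-=\frac1s\int_0^sF_u\,\dd u,\qquad F_s^+=\frac1{1-s}\int_s^1F_u\,\dd u,\qquad \Psi_f(s)=s(1-s)\{f(F_s^-)-f(F_s^+)\}.
$$
The next result, proved in Appendix~\ref{app:asym}, reduces our question to a deterministic one.

\begin{prop}
\label{prop:drift}
Let $f\in\{g_\mu,g_\sigma,g_\xi\}$ and assume Condition~\ref{cond:path}.
\begin{enumerate}[(i)]
\item If $\Psi_f\not\equiv0$, the test based on $Z_{f,n}$ is consistent.
\item If $\Psi_f\equiv0$, the alternative is abrupt, and its regimes have a finite moment of some order $p>2$, then $Z_{f,n}=\OP(1)$.
\end{enumerate}
\end{prop}

\subsection{Consistency against abrupt changes}

Our first main result is proved in Appendix~\ref{app:PWM}.

\begin{prop}[Changes detected by the PWM tests]
\label{prop:PWM}
Assume Condition~\ref{cond:path}.
\begin{enumerate}[(i)]
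\item If the path has a plateau, then $\Psi_{g_\sigma}\not\equiv0$. In particular, the scale test is consistent against every abrupt alternative.
\item For an abrupt alternative, $\Psi_{g_\xi}\equiv0$ if and only if there is a constant $\xi$ such that
\begin{equation}
\label{eq:blind}
g_\xi(F_s^-)=g_\xi(F_s^+)=\xi\qquad\mbox{for all }s\in(0,1).
\end{equation}
This implies the following three equations, and is equivalent to them when $q=2$:
\begin{equation}
\label{eq:pair}
r(H_1)=r(H_2),\quad \int\{r(H_1)-3H_1\}(H_2-H_1)^2=0,\quad \int(H_2-H_1)^3=0.
\end{equation}
\item For an abrupt alternative, $\Psi_{g_\mu}\equiv0$ if and only if~\eqref{eq:blind} holds with $\xi=-1$ and all regimes have the same mean. Such alternatives exist.
\end{enumerate}
\end{prop}

Among abrupt alternatives with a moment of order greater than two, the three tests are therefore ordered. The location test detects everything that the shape test detects, and the scale test detects everything. The value $\xi=-1$ is exceptional because it is the only shape at which the GEV location equals the mean. Simple examples of~\eqref{eq:blind} are given by regimes symmetric about a common center, since all their mixtures have $r=3/2$.

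\section{The GPWM method and the changes that it detects}
\label{sec:GPWM}

The GPWM are the moments $\beta_4,\beta_5,\beta_6$ obtained from~\eqref{eq:beta} with
$$
\nu_4(v)=-v\log v,\qquad \nu_5(v)=v\log^2v,\qquad \nu_6(v)=-v^2\log v.
$$
Put $N=\beta_4-\beta_5$, $M=\frac98\beta_6-\frac12\beta_4$ and $\rho(\xi)=\{(3/2)^\xi-1\}/\xi=\int_0^{\log(3/2)}e^{\xi v}\,\dd v$. The estimating equations of \citet{DGNR} can be written as
\begin{equation}
\label{eq:sysG}
\rho(\xi)=\frac MN,\qquad \sigma=\frac{2^{3-\xi}N}{\Gamma(2-\xi)},\qquad \mu=4\beta_4+\frac{\sigma-8N}{\xi}.
\end{equation}
The last two expressions are entire in $\xi$. The system thus defines analytic functions $h_\mu$, $h_\sigma>0$ and $h_\xi<2$ on $\DD_h=\{0<M<\frac58N\}$. This set contains the GPWM of every $F\in\CC$, because integration by parts gives
$$
N(F)=\frac12\int F^2\log^2F,\qquad M(F)=\frac18\int\Big(\int_2^3aF^a\,\dd a\Big)\log^2F.
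$$

For this method, $\hat{\bm b}_{k:l}$ has components $m^{-1}\sum_{i=1}^mX_{(i)}\nu_j\{(i+\gamma)/m\}$, $j\in\{4,5,6\}$, and the statistics of \citet{KN} are
$$
S_{h,n}=\max_{1\le k\le n-1}\frac{k(n-k)}{n^{3/2}}\1(\hat{\bm b}_{1:k}\in\DD_h,\,\hat{\bm b}_{k+1:n}\in\DD_h)\big|h(\hat{\bm b}_{1:k})-h(\hat{\bm b}_{k+1:n})\big|.
$$
We put $Z_{h,n}=S_{h,n}/\hat\sigma_{h,n}$, with $\hat\sigma_{h,n}$ again defined through~\eqref{eq:Y}. The following result, proved in Appendix~\ref{app:GPWM}, shows that no abrupt alternative is exceptional for these tests.

\begin{prop}[Changes detected by the GPWM tests]
\label{prop:GPWM}
Let $h\in\{h_\mu,h_\sigma,h_\xi\}$ and assume Condition~\ref{cond:path}. If the path has a plateau, then $\Psi_h\not\equiv0$ and the test based on $Z_{h,n}$ is consistent. In particular, each GPWM test is consistent against every abrupt alternative.
\end{prop}

\section{Small changes and gradual changes}
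\label{sec:small}

The results of this section are proved in Appendix~\ref{app:small}. We call $F\in\CC$ {\em regular} if it has a finite moment of some order $p>2$ and a continuous positive density on some open interval. Every GEV distribution with $\xi<1/2$ is regular.

\subsection{Detection boundary}

The PWM scale and shape together determine $\lambda$. The drift of $\lambda$ admits a lower bound that depends on the path outside a plateau only through $\bar F$.

\begin{prop}
\label{prop:ineq}
Under Condition~\ref{cond:path}, if $F_u=H$ on an open interval $I$ of length $L$, then
$$
\sup_{s\in I}|\Psi_\lambda(s)|\ \ge\ \frac{L^3}{32}\,\|H-\bar F\|_2^2 .
$$
\end{prop}

This yields a condition for detection in which the number of changes plays no role. Write $\bar F_{k:l}$ for the average of the c.d.f.s of $X_k,\dots,X_l$.

\begin{prop}[Sharp detection boundary]
\label{prop:rate}
Assume Condition~\ref{cond:class}. Suppose that $\ell_n$ consecutive observations have the same c.d.f.\ $H^{(n)}$, and put
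$$
\kappa_n=\sqrt n\,(\ell_n/n)^3\,\|H^{(n)}-\bar F_{1:n}\|_2^2 .
$$
\begin{enumerate}[(i)]
\item If $\kappa_n\to\infty$, then $\max(Z_{g_\sigma,n},Z_{g_\xi,n})\to\infty$ in probability.
\item Let $F$ be regular. There is a constant $c_0>0$ with the following property. For any integers $1\le\ell_n\le n/2$ and any $\eps_n\in(0,1]$, there is such an array, with at most three changes, $\bar F_{1:n}=F$ and $\|H^{(n)}-F\|_2=c_0\eps_n$, for which each of the six statistics $Z_{f,n}$ is $\OP(1)$ if $\kappa_n=O(1)$, and converges to the Kolmogorov distribution if $\kappa_n\to0$.
\end{enumerate}
\end{prop}

Part~(i) applies in particular to the Bonferroni combination of the three PWM tests suggested by \citet{KN}. When $\ell_n$ is proportional to $n$, its worst-case detection rate in the distance $\|\cdot\|_2$ is exactly $n^{-1/4}$.

\subsection{Changes missed by all six tests}

The plateau assumption cannot be dropped.

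\begin{prop}[Undetected gradual changes]
\label{prop:gradual}
Let $F$ be regular, $\alpha\in(0,1)$ and $\eta>0$. There is an injective path $u\mapsto F_u$, analytic in $u$ and with $\bar F=F$, that satisfies Conditions~\ref{cond:path} and~\ref{cond:class} and for which all six drifts vanish identically. Each statistic $Z_{f,n}$ is then $\OP(1)$, and each test at nominal level $\alpha$ has rejection probability within $\eta$ of $\alpha$ for all large $n$.
\end{prop}

Every fixed nonconstant step approximation of this path is nevertheless detected by four of the tests. The construction also gives distinct c.d.f.s $F^-_{1/2}$ and $F^+_{1/2}$ with the same moments $\beta_1,\dots,\beta_6$. Propositions~\ref{prop:PWM} and~\ref{prop:GPWM} thus cover changes in which no monitored moment moves.

\section{Illustrations for GEV distributed maxima}
\label{sec:illus}

We finally ask whether the test that rejects identifies the parameter that has changed. The next result is proved in Appendix~\ref{app:GEV}.

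\begin{prop}
\label{prop:GEV}
\begin{enumerate}[(i)]
\item Consider an abrupt alternative whose regimes are GEV with shapes smaller than one. The PWM location and scale tests and the three GPWM tests are consistent. The PWM shape test is consistent if $H_1$ and $H_2$ are stochastically ordered. It is also consistent for all but at most one value of the location of $H_2$, the other parameters being fixed.
\item Let $-1\le\xi<1/2$, $t\in(0,1)$, and let $\delta_n>0$ be bounded. Suppose that the observations are independent, the first $\ip{nt}$ with c.d.f.\ $G_{\mu,\sigma,\xi}$ and the others with c.d.f.\ $G_{\mu+\delta_n,\sigma,\xi}$. If $n^{1/4}\delta_n\to0$, then $Z_{g_\sigma,n}$ and $Z_{g_\xi,n}$ each converge to the Kolmogorov distribution. If $n^{1/4}\delta_n\to\infty$, their maximum tends to infinity in probability.
\end{enumerate}
\end{prop}

In the setting of~(ii), the PWM scale and shape tests therefore keep their level for their own parameters when the shift is of smaller order than $n^{-1/4}$. For shifts of larger order, at least one of them reports a change in a parameter that is constant. For a fixed shift both do. Their drifts vanish at $s=t$, so the signal comes entirely from splitting the series at the wrong times.

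None of this affects the validity of the tests for the hypothesis of a common distribution, for which they were designed. We have not determined whether two distinct GEV distributions can satisfy~\eqref{eq:pair}.

\appendix

\section{Asymptotics of the statistics and proof of Proposition~\ref{prop:drift}}
\label{app:asym}

We treat both methods at once. Thus $f$ is any of the six functions, and $\bm\beta$ and $\hat{\bm b}$ are the triples on which it depends. The constant $C$ may change from line to line, and $\hat F_{k:l}$ is the empirical c.d.f.\ of $X_k,\dots,X_l$.

With $V_j(v)=\int_0^v\nu_j$, we have $\beta_j(F)=\int\{V_j(1)\1_{[0,\infty)}-V_j(F)\}$. For c.d.f.s $F$ and $F+D$ with finite means, it follows that
\begin{equation}
\label{eq:diff}
\beta_j(F+D)=\beta_j(F)-\int_0^1\Big\{\int D\,\nu_j(F+\theta D)\Big\}\dd\theta .
\end{equation}
In particular, $\beta_j$ is Lipschitz for $\|\cdot\|_1$. Each $\nu_j$ is H\"older continuous of order $3/4$ on $[0,1]$. For both methods, the weight of the $i$th order statistic in $k\hat b_{j,1:k}$ is within $Ck^{-3/4}$ of $\nu_j(v)$ for all $v\in((i-1)/k,i/k]$. Hence
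\begin{equation}
\label{eq:UV}
|\hat{\bm b}_{1:k}-\bm\beta(\hat F_{1:k})|\le Ck^{-3/4}\int|x|\,\dd\hat F_{1:k}(x).
\end{equation}

\begin{proof}[\bf Proof of Proposition~\ref{prop:drift}(i), for all six functions]
Choose $s$ with $\Psi_f(s)\ne0$ and let $k=\ip{ns}$. The path is relatively compact for $\|\cdot\|_1$, so its distributions are uniformly integrable. For every $A>0$,
$$
\Ex\|\hat F_{1:k}-\bar F_{1:k}\|_1\le2Ak^{-1/2}+2\sup_u\int_{|x|>A}F_u(1-F_u),
$$
so the left side tends to zero. Convergence of Riemann sums gives $\|\bar F_{1:k}-F_s^-\|_1\to0$. By~\eqref{eq:diff} and~\eqref{eq:UV}, $\hat{\bm b}_{1:k}\to\bm\beta(F_s^-)$ in probability. Likewise, $\hat{\bm b}_{k+1:n}\to\bm\beta(F_s^+)$ and $\hat{\bm b}_{1:n}\to\bm\beta(\bar F)$. These limits lie in the open domain of $f$, so the numerator of $Z_{f,n}$ is at least $\sqrt n\{|\Psi_f(s)|+\oP(1)\}$.

By~\eqref{eq:Y}, $|Y_{j,i}|\le C|X_i|+C(\log n)^2n^{-1}\sum_l|X_l|$. Uniform integrability gives $\sum_iX_i^2\le\max_i|X_i|\sum_i|X_i|=\oP(n^2)$. Therefore $\hat\sigma_{f,n}=\oP(\sqrt n)$, and $Z_{f,n}\to\infty$.
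\end{proof}

Under Condition~\ref{cond:class}, define
$$
\psi_{f,n}=\max_{1\le k\le n-1}\frac{k(n-k)}{n^2}|f(\bar F_{1:k})-f(\bar F_{k+1:n})|.
$$

\begin{prop}
\label{prop:asym}
Assume Condition~\ref{cond:class}, and let $f$ be any of the six functions.
\begin{enumerate}[(i)]
\item The numerator of $Z_{f,n}$ is $\sqrt n\,\psi_{f,n}+\OP(1)$, and both $\hat\sigma_{f,n}$ and $1/\hat\sigma_{f,n}$ are $\OP(1)$.
\item If $\sqrt n\,\psi_{f,n}\to0$ and $n^{-1}\sum_i\|F_{n,i}-F\|_\infty\to0$ for some $F\in\FF$, then $Z_{f,n}$ converges to the Kolmogorov distribution.
\end{enumerate}
\end{prop}

For identically distributed observations with a moment of order greater than two, (ii) is the null limit that \citet{KN} proved for PWM and conjectured for GPWM.

\begin{proof}
In $\FF$, weak convergence implies convergence for $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Hence $\bm\beta(\FF)$ is a compact subset of the domain of $f$. For $H\in\FF$, put
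$$
J_H=\sum_j\partial_jf\{\bm\beta(H)\}\,\nu_j(H),\qquad y_H(x)=\int_0^xJ_H(z)\,\dd z .
$$
The map $H\mapsto J_H$ is bounded and continuous for $\|\cdot\|_\infty$.

\emph{The numerator.} Let $E_k=k(\hat F_{1:k}-\bar F_{1:k})$. For each $x$, this is a martingale in $k$ whose increments have variance at most $C(1+|x|)^{-p}$. The inequalities of Doob and Jensen give
\begin{equation}
\label{eq:doob}
\Ex\int\max_{k\le m}|E_k|^a\le Cm^{a/2},\qquad 1\le a\le2,\quad m\le n.
\end{equation}
Let $\bm\delta_k=\hat{\bm b}_{1:k}-\bm\beta(\bar F_{1:k})$. By~\eqref{eq:diff} and~\eqref{eq:UV}, $|\bm\delta_k|\le C(k^{-3/4}+\|E_k\|_1/k)$ and
$$
\Big|k\delta_{k,j}+\int\nu_j(\bar F_{1:k})E_k\Big|\le Ck^{1/4}(1+\|E_k\|_1/k)+Ck^{-3/4}\int|E_k|^{7/4}.
$$
Apply~\eqref{eq:doob} on dyadic blocks of indices. This shows that the last right side is $\OP(n^{1/4})$ uniformly in $k$, that $\max_kk|\bm\delta_k|^2=\OP(\log^2n)$, and that $\Ex\max_{k\ge m}|\bm\delta_k|\le Cm^{-1/2}$. The same bounds hold for the reversed sample.

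Given $\eta>0$, we can therefore fix $m$ such that, with probability at least $1-\eta$, Taylor's formula with bounded second derivatives applies to $f$ at all estimators with $m\le k\le n-m$. On that event, uniformly in these $k$,
\begin{multline}
\label{eq:expand}
\frac{k(n-k)}{n^{3/2}}\Big[\{f(\hat{\bm b}_{1:k})-f(\hat{\bm b}_{k+1:n})\}-\{f(\bar F_{1:k})-f(\bar F_{k+1:n})\}\Big]\\
=-\frac{n-k}{n^{3/2}}\int J_{\bar F_{1:k}}E_k+\frac{k}{n^{3/2}}\int J_{\bar F_{k+1:n}}(E_n-E_k)+\oP(1).
\end{multline}

The remaining values of $k$ contribute $\OP(n^{-1/2})$ to the statistic, to $\sqrt n\,\psi_{f,n}$, and to the two integral terms. Only the first assertion needs an argument, and it suffices to prove tightness of $f(\hat{\bm b}_{1:k})$ for fixed $k$, with $f$ set to zero outside its domain. Every subsequential weak limit of $(X_1,\dots,X_k)$ has independent continuous components. For PWM, its estimator lies almost surely in $\DD_\xi$, which gives tightness. For GPWM, the extended function $f$ is locally bounded off the plane $\{M=0\}$. The estimator of $M$ is a fixed linear combination of order statistics. It is either identically zero, in which case the indicator vanishes, or almost surely nonzero in the limit. Tightness follows again. By~\eqref{eq:doob} and~\eqref{eq:expand}, the numerator is $\sqrt n\,\psi_{f,n}+\OP(1)$.

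\emph{The denominator.} Passing to a subsequence, assume that $\bar F_{1:n}\to H\in\FF$. By~\eqref{eq:doob} and the moment bound, $\hat F_{1:n}^{-1}\to H^{-1}$ in $L^2(0,1)$, in probability. Let $v_n=(\lceil nv\rceil+\gamma)/n\ge(1+\gamma)v$. As functions of $v$, $\nu_j(v_n)\to\nu_j(v)$ uniformly, and $\nu_j'(v_n)\to\nu_j'(v)$ in $L^2(0,1)$ by dominated convergence. The quantity~\eqref{eq:Y} attached to the observation of rank $\lceil nv\rceil$ thus converges in $L^2(0,1)$, in probability, to
$$
H^{-1}(v)\nu_j(v)+\int_v^1H^{-1}(w)\nu_j'(w)\,\dd w=\mbox{constant}+\int_0^{H^{-1}(v)}\nu_j\{H(x)\}\,\dd x .
$$
Hence $\hat\sigma_{f,n}^2\to\Var\{y_H(X)\}$, where $X$ has c.d.f.\ $H$.

The gradient of $f$ is nonzero, since the map from moments to parameters has a smooth inverse. As the $\nu_j$ are linearly independent, $J_H$ has a constant strict sign on some interval $\{v_1<H<v_2\}$ with $0<v_1<v_2<1$. There $y_H$ is strictly monotone. Since $H$ is continuous, the limiting variance is positive. This proves~(i).

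\emph{The limit in~(ii).} For each $\eta>0$, $\bar F_{1:k}\to F$ uniformly in $k\ge\eta n$. For $k<\eta n$, \eqref{eq:doob} gives $n^{-1/2}\Ex\max_k\|E_k\|_1\le C\sqrt\eta$. Arguing in the same way for the reversed sample, we may replace both functions $J$ in~\eqref{eq:expand} by $J_F$. The numerator becomes
$$
n^{-1/2}\max_k|W_k-(k/n)W_n|+\oP(1),\qquad W_k=\sum_{i\le k}\{y_F(X_i)-\Ex\, y_F(X_i)\}.
$$
The summands are independent with bounded $p$th moments. Their variances converge, in mean absolute value over $i$, to $\Var\{y_F(X)\}$ with $X$ distributed as $F$. This is also the limit of $\hat\sigma^2_{f,n}$. The invariance principle for Lindeberg arrays \citep{Pro} gives~(ii).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:drift}(ii)]
Condition~\ref{cond:class} holds with $\FF$ the convex hull of the regimes. Since $\FF$ is convex and the $J_H$ are bounded, $f$ is Lipschitz on $\FF$ for $\|\cdot\|_1$. For any piecewise Lipschitz path in $\FF$, both $k\|\bar F_{1:k}-F^-_{k/n}\|_1$ and $(n-k)\|\bar F_{k+1:n}-F^+_{k/n}\|_1$ are bounded. Hence
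\begin{equation}
\label{eq:riemann}
\psi_{f,n}\le\sup_s|\Psi_f(s)|+C/n ,
\end{equation}
and Proposition~\ref{prop:asym}(i) applies.
\end{proof}

\section{Proof of Proposition~\ref{prop:PWM}}
\label{app:PWM}

Suppose that $F_u=H$ on $I=(t,t')$, and put
$$
P=\int_0^t(F_u-H)\,\dd u,\qquad Q=\int_{t'}^1(F_u-H)\,\dd u .
$$
These functions are continuous, bounded and integrable, and $P+Q=\bar F-H$. For $s\in I$, the subsample distributions $F_s^-$ and $F_s^+$ equal, respectively,
\begin{equation}
\label{eq:curves}
H_s^-=H+\frac Ps\qquad\mbox{and}\qquad H_s^+=H+\frac Q{1-s}.
\end{equation}
We use~\eqref{eq:curves} as a definition outside $I$, and define the moments there by~\eqref{eq:diff} with $F=H$. Then $\bm\beta(H_s^-)$ is a polynomial in $1/s$, and
\begin{equation}
\label{eq:quad}
\beta_1(H_s^-)=\beta_1(H)-\frac1s\int P,\qquad \lambda(H_s^-)=\lambda(H)+\frac1s\int(1-2H)P-\frac{\|P\|_2^2}{s^2}.
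\end{equation}

The proof rests on the fact that $H_s^+\in\CC$ for {\em every} $s<t'$, including negative $s$. Indeed, either $t'=1$ and $H_s^+=H$, or $H_s^+$ is the mixture of $H$ and $F_{t'}^+$ that gives the latter weight $(1-t')/(1-s)$. Consequently, $s\mapsto g(H_s^+)$ is real analytic on $(-\infty,t')$ for each $g$. Similarly, $H_s^-\in\CC$ for every $s>t$. Reversing time exchanges $P$ and $Q$, so every conclusion about $P$ has a counterpart for $Q$.

\begin{proof}[\bf Proof of (i)]
The function $c$ is bounded on $(-\infty,1)$ and tends to zero at both ends. At a boundary point of $\DD_\xi$, either $\lambda=0$ or $r\in\{1,2\}$. Hence $g_\sigma$ tends to zero at every boundary point of $\DD_\xi$.

Suppose that $\Psi_{g_\sigma}=0$ on $I$ and $P\ne0$, so that $t>0$. By~\eqref{eq:quad}, $\lambda(H_s^-)\to-\infty$ as $s\downarrow0$. There is thus a largest $s_*\in(0,t]$ with $\bm\beta(H^-_{s_*})\notin\DD_\xi$. The functions $g_\sigma(H_s^-)$ and $g_\sigma(H_s^+)$ are analytic on $(s_*,t')$ and agree on $I$, so they agree on $(s_*,t')$. As $s\downarrow s_*$, the first tends to zero and the second to $g_\sigma(H^+_{s_*})>0$. This contradiction gives $P=0$. Likewise $Q=0$, so $H=\bar F$ and $I$ is not a plateau. Consistency follows from Proposition~\ref{prop:drift}(i).
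\end{proof}

For the other parts, consider the rational function $R(s)=r(H_s^-)$, which has the finite value $r(H)$ at infinity. We claim that
\begin{equation}
\label{eq:pole}
\mbox{either }R\equiv r(H),\mbox{ or $R$ has a pole in }(-\infty,t].
\end{equation}
If $R$ is not constant, then $P\ne0$ and $R$ has a complex pole. This pole is $0$ or a root of the quadratic $s^2\lambda(H_s^-)$. By~\eqref{eq:quad}, that quadratic has a positive leading coefficient and a negative constant term, so its roots are real. They do not exceed $t$, because $H_s^-\in\CC$ for $s>t$. This proves~\eqref{eq:pole}.

\begin{proof}[\bf Proof of (ii)]
Clearly~\eqref{eq:blind} is sufficient. Conversely, if $\Psi_{g_\xi}=0$ on $I$, then $R(s)=r(H_s^+)$ as rational functions. The right side has no pole in $(-\infty,t')$, so both sides equal $r(H)$ by~\eqref{eq:pole}. Apply this to each regime. Since $r(F_s^\pm)$ is continuous in $s$, we obtain~\eqref{eq:blind}.

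Next, let $D=H_2-H_1$ and, for a number $r$, let $\pi_r(v)=v(1-v)(1+v-r)$. By~\eqref{eq:lambda}, the mixture $H_1+wD$ has ratio $r$ if and only if
\begin{equation}
\label{eq:cubic}
\int\pi_r(H_1)+w\int\pi_r'(H_1)D+w^2\int(r-3H_1)D^2-w^3\int D^3=0.
\end{equation}
For $s\in(t_1,t_2)$ we have $F_s^-=H_1+(1-t_1/s)D$. Thus~\eqref{eq:blind} forces this cubic to vanish identically for some $r$. That happens if and only if it vanishes at $w=0$ and $w=1$ and its two highest coefficients are zero, which is~\eqref{eq:pair}. When $q=2$, all $F_s^\pm$ are mixtures of $H_1$ and $H_2$, so~\eqref{eq:pair} also implies~\eqref{eq:blind}.
\end{proof}

\begin{proof}[\bf Proof of (iii)]
Suppose that $\Psi_{g_\mu}=0$ on $I$. We first show that $R$ is constant. Otherwise, by~\eqref{eq:pole}, there is a largest $s_*\le t$ at which $R$ has a pole or equals $1$. On $(s_*,t')$ we have $R>1$, so the first equation in~\eqref{eq:sys} with $r=R(s)$ has a real analytic solution $\xi(s)$. The function
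$$
e(s)=\frac{\beta_1(H_s^-)-g_\mu(H_s^+)}{\lambda(H_s^-)}
$$
is meromorphic near every point of $(-\infty,t')$. It equals $d\{\xi(s)\}$ on $I$, and hence on $(s_*,t')$. As $s\downarrow s_*$, there are two cases.

If $R(s)\to+\infty$, then $\xi(s)\to+\infty$. Since $1/\Gamma(1-\xi)=\Gamma(\xi)\sin(\pi\xi)/\pi$, the function $e$ changes sign infinitely often near $s_*$. This is impossible for a meromorphic function.

If $R(s)\to1$, then $\xi=\xi(s)\to-\infty$, and
$$
R(s)-1=\frac{3^\xi-2^\xi}{2^\xi-1}\sim2^\xi,\qquad R(s)+e(s)=\frac{3^\xi-1/\Gamma(1-\xi)}{2^\xi-1}\sim-3^\xi .
$$
Both left sides are meromorphic, so they vanish at $s_*$ to positive integer orders. The ratio of these orders must be $\log3/\log2$, which is irrational. This is again impossible.

Thus $r(H_s^-)\equiv r(H)$, and likewise $r(H_s^+)\equiv r(H)$. If $\Psi_{g_\mu}\equiv0$ for an abrupt alternative, \eqref{eq:blind} follows by continuity as before. Now take $I=(t_1,t_2)$, for which $P=t_1(H_1-H_2)\ne0$. The polynomial $\beta_1(H_s^-)-d(\xi)\lambda(H_s^-)$ in $1/s$ equals $g_\mu(H_s^+)$ on $(0,t_2)$, so it is bounded as $s\downarrow0$. Its coefficient $d(\xi)\|P\|_2^2$ of $s^{-2}$ must therefore vanish.

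On $(0,\infty)$, the function $\Gamma$ equals one only at $1$ and $2$, and $d(0)=-\Gamma'(1)/\log2\ne0$. Hence $\xi=-1$. When~\eqref{eq:blind} holds with $\xi=-1$, we have $g_\mu(F_s^\pm)=\beta_1(F_s^\pm)$, so
$$
\Psi_{g_\mu}(s)=\int_0^s\{\beta_1(F_u)-\beta_1(\bar F)\}\,\dd u .
$$
This vanishes identically if and only if the regimes have equal means, which proves the equivalence.

For existence, take $H_1(x)=\min(1,e^x)$, which has $\xi=-1$ and $r=4/3$. Any interval supports a nonzero smooth function $D$ with
$$
\int D=\int\pi_r'(H_1)D=\int D^3=0 .
$$
Indeed, the two linear constraints leave a space of dimension at least two, and the odd function $D\mapsto\int D^3$ has a zero on any circle centered at the origin of that space. Choose such functions $D_1$ and $D_2$, supported in $[-2,-1]$ and $[-1/2,-1/4]$. The function $r-3H_1$ is positive on the first interval and negative on the second. For a suitable $a>0$, the function $D=\eps(D_1+aD_2)$ thus satisfies the three constraints and $\int(r-3H_1)D^2=0$. For small $\eps>0$, $H_2=H_1+D$ belongs to $\CC$ and has the same mean as $H_1$, and~\eqref{eq:cubic} holds for all $w$.
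\end{proof}

\section{Proof of Proposition~\ref{prop:GPWM}}
\label{app:GPWM}

\begin{proof}
We keep the notation of Appendix~\ref{app:PWM}. Suppose that $\Psi_h=0$ on $I$ and $P\ne0$. It suffices to derive a contradiction. Time reversal then gives $Q=0$ as well, so $I$ is not a plateau, and consistency follows from Appendix~\ref{app:asym}.

\emph{Step 1: extension of the moments.} Extend $\nu_4,\nu_5,\nu_6$ to $\mathbb C\setminus(-\infty,0]$ using the principal logarithm, and let $\Omega=\mathbb C\setminus(-\infty,t]$. Let $s\in\Omega$, $\theta\in(0,1]$ and $P(x)\ne0$. If $s$ is not real, neither is $H(x)+\theta P(x)/s$. If $s>t$, this number is a strict convex combination of the distinct nonnegative numbers $H(x)$ and $F_t^-(x)$, so it is positive. Since $P$ is bounded and integrable,
\begin{equation}
\label{eq:ext}
\beta_j(H_s^-)=\beta_j(H)-\frac1s\int_0^1\Big\{\int P\,\nu_j(H+\theta P/s)\Big\}\dd\theta
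\end{equation}
is holomorphic on $\Omega$. In the same way, $\beta_j(H_s^+)$ is holomorphic off $[t',\infty)$. As $H_s^+\in\CC$ for $s<t'$, the function $h(H_s^+)$ is real analytic on $(-\infty,t')$. Fix $s_0\in I$. Then $h(H_s^+)$ extends holomorphically to a neighborhood $\mathcal U$ of $[0,s_0]$.

\emph{Step 2: growth at zero.} Let $s\to0$ with $\mathrm{Im}\,s>0$. We have
$$
|\nu_4(z)|+|\nu_5(z)|+|\nu_6'(z)|\le C(1+|z|)^{3/2},
$$
so $\beta_4(H_s^-)$ and $\beta_5(H_s^-)$ are $O(|s|^{-5/2})$. When $P(x)\neq0$, the segment from $\theta P(x)/s$ to $H(x)+\theta P(x)/s$ is horizontal, has length at most one and avoids the real axis. Replacing $H+\theta P/s$ by $\theta P/s$ in~\eqref{eq:ext} for $j=6$ therefore causes an error $O(|s|^{-5/2})$. Using $\log(P/s)=\log|P|-\log s+\mathrm i\pi\1(P<0)$, we obtain
$$
3s^3\beta_6(H_s^-)=-\log s\int P^3+\int P^3\big(\log|P|-\tfrac13\big)+\mathrm i\pi\int_{\{P<0\}}P^3+o(1).
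$$
If $\int P^3\ne0$, the right side tends to infinity in modulus. If $\int P^3=0$, then $P$ takes negative values, and the imaginary part has a nonzero limit. In both cases $|s^3\beta_6(H_s^-)|$ is eventually bounded away from zero. Writing $M(s)=M(H_s^-)$ and $N(s)=N(H_s^-)$, we conclude that
\begin{equation}
\label{eq:dom}
|M(s)|\to\infty,\qquad |N(s)|+|\beta_4(H_s^-)|=o\{|M(s)|\}.
\end{equation}
In particular, $M/N$ is a nonconstant meromorphic function on $\Omega$.

\emph{Step 3: continuation of the parameters.} Near $s_0$, the function $\xi(s)=h_\xi(H_s^-)$ is holomorphic and satisfies $\rho(\xi)=M/N$. Put $z=\log(3/2)N/M$ and $w=-\xi\log(3/2)-z$. The equation $\rho(\xi)=M/N$ gives
$$
we^w=-ze^{-z}.
$$
A local inverse of $w\mapsto we^w$, that is, a branch of the Lambert function, can be continued along every path that avoids $0$ and $-1/e$ \citep{Lambert}. Only countably many $s\in\Omega$ satisfy $M(s)N(s)=0$ or $z(s)e^{-z(s)}=1/e$. There are uncountably many circular arcs from $s_0$ to $0$ in $\mathcal U$ whose interiors lie in the upper half-plane, and these interiors are disjoint. Choose an arc whose interior avoids that countable set.

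Along this arc, with the endpoint $0$ excluded, $w$ and hence $\xi$ can be continued analytically. So can $\sigma(s)$ and $\mu(s)$, defined by~\eqref{eq:sysG} from $\xi(s)$ and the moments~\eqref{eq:ext}. By the identity theorem, $\rho(\xi)=M/N$ holds along the arc. For the same reason, the parameter corresponding to $h$ equals $h(H_s^+)$ along the arc, and is therefore bounded there.

\emph{Step 4: all three parameters are unbounded.} Let $x=\mathrm{Re}\,\xi(s)$. Since $|\rho(\xi)|\le\max\{1,(3/2)^x\}$, \eqref{eq:dom} shows that $x\to+\infty$ as $s\to0$ along the arc. By continuity, there is a sequence of points tending to $0$ at which $x$ belongs to $\frac12+\mathbb Z$ and exceeds $4$. At these points, the inequality $|\Gamma(\zeta)|\le|\Gamma(\mathrm{Re}\,\zeta)|$ and the reflection formula give
$$
|\xi\,\Gamma(2-\xi)|=\frac{|\xi|}{|\xi-2|}\,|\Gamma(3-\xi)|\le2|\Gamma(3-x)|=\frac{2\pi}{\Gamma(x-2)} .
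$$
Substituting $N=M/\rho(\xi)$ in~\eqref{eq:sysG}, we find
$$
\Big|\frac{\sigma}{\xi M}\Big|=\frac{2^{3-x}}{|\rho(\xi)|\,|\xi\,\Gamma(2-\xi)|}\ge3^{-x}\,\Gamma(x-2)\to\infty .
$$
By~\eqref{eq:sysG} and~\eqref{eq:dom}, $\mu=\sigma/\xi+o(|M|)$ and $|M|\to\infty$. Hence $|\xi|$, $|\sigma|$ and $|\mu|$ all tend to infinity along the sequence, contradicting Step~3.
\end{proof}

\section{Proofs of Propositions~\ref{prop:ineq}, \ref{prop:rate} and~\ref{prop:gradual}}
\label{app:small}

\begin{proof}[\bf Proof of Proposition~\ref{prop:ineq}]
By~\eqref{eq:quad} and its counterpart for $Q$, $\Psi_\lambda(s)$ is, on $I=(t,t+L)$, the sum of an affine function and $-\|P\|_2^2/s+\|Q\|_2^2/(1-s)$. The Cauchy--Schwarz inequality gives
$$
\frac{\Psi_\lambda'''(s)}6=\frac{\|P\|_2^2}{s^4}+\frac{\|Q\|_2^2}{(1-s)^4}\ge\frac{\|P+Q\|_2^2}{s^4+(1-s)^4}\ge\|H-\bar F\|_2^2 .
$$
Extend $\Psi_\lambda$ continuously by $\Psi_\lambda(0)=\Psi_\lambda(1)=0$. Its third divided difference at the points $t$, $t+L/4$, $t+3L/4$ and $t+L$ is then at least $\|H-\bar F\|_2^2$. The absolute values of the four coefficients of this divided difference sum to $32/L^3$. The stated lower bound therefore holds at one of these four points.
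\end{proof}

The constructions below use the following perturbations of a regular $F$. Consider smooth functions with compact support in an open interval where $F$ has a continuous positive density. On this space, the six linear forms $D\mapsto-\int\nu_j(F)D$ are linearly independent, because the $\nu_j$ are linearly independent on every interval. Choose $D_1,\dots,D_6$ dual to these forms, and $D_0\ne0$ in their common kernel. For small $a_*>0$, the set
$$
\FF=\Big\{F+\sum_{i=0}^6a_iD_i:\ \max_i|a_i|\le a_*\Big\}
$$
consists of c.d.f.s and meets the requirements of Condition~\ref{cond:class}. All six moments are analytic in $(a_0,\dots,a_6)$, since $F$ is bounded away from $0$ and $1$ on the supports of the $D_i$.

\begin{proof}[\bf Proof of Proposition~\ref{prop:rate}]
(i) Distances in $\FF$ are bounded, so $\kappa_n\to\infty$ implies $\ell_n\to\infty$. We may thus shorten the run so that $\ell_n$ is a multiple of four. Apply the preceding proof to the path $F_u=F_{n,\lceil nu\rceil}$. The four points are multiples of $1/n$, so $\sqrt n\,\psi_{\lambda,n}\ge\kappa_n/32$. The function $\lambda=\sigma/c(\xi)$ is Lipschitz on compact rectangles in $(0,\infty)\times(-\infty,1)$. Hence $\psi_{\lambda,n}\le C\max(\psi_{g_\sigma,n},\psi_{g_\xi,n})$, and Proposition~\ref{prop:asym}(i) applies.

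(ii) Let $D=a_*D_0$, $c_0=\|D\|_2$, $m=\ip{n/2}$ and $L_n=\ell_n/n$. Take
$$
F_{n,i}=
\begin{cases}
F+\eps_nD,& m-\ell_n<i\le m,\\
F-\eps_nD,& m<i\le m+\ell_n,\\
F,&\mbox{otherwise}.
\end{cases}
$$
With $A_k=\eps_n(\ell_n-|k-m|)_+$, we have $\bar F_{1:k}=F+x_kD$ and $\bar F_{k+1:n}=F-y_kD$, where $x_k=A_k/k$ and $y_k=A_k/(n-k)$ lie in $[0,\eps_n]$. The function $\phi(x)=f(F+xD)$ is smooth on $[-1,1]$, and $\phi'(0)=0$ by the choice of $D_0$. Thus
$$
|\phi(x_k)-\phi(-y_k)|\le C\big(|x_k^2-y_k^2|+x_k^3+y_k^3\big).
$$
If $L_n\le1/4$, then $x_k+y_k\le C\eps_nL_n$ and $|x_k-y_k|\le C\eps_nL_n^2$, so the right side is at most $C\eps_n^2L_n^3$. If $L_n>1/4$, the same bound follows from $x_k,y_k\le\eps_n$. Hence $\sqrt n\,\psi_{f,n}\le C\kappa_n$ for all six functions. When $\kappa_n\to0$, we also have $n^{-1}\sum_i\|F_{n,i}-F\|_\infty=2L_n\eps_n\|D\|_\infty\to0$. Both claims now follow from Proposition~\ref{prop:asym}.
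\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:gradual}]
Put $B=\eps D_0+\sum_{i=1}^6a_iD_i$ and consider the equations
$$
\beta_j\{F+(1-s)B\}-\beta_j(F-sB)=0,\qquad j\in\{1,\dots,6\}.
$$
For every $s\in[0,1]$, they hold at $\eps=0$, $\bm a=\bm0$. By~\eqref{eq:diff}, their Jacobian with respect to $\bm a=(a_1,\dots,a_6)$ is the identity there. The analytic implicit function theorem and compactness give a solution $\bm a(s,\eps)$, analytic near $[0,1]\times\{0\}$, with $\bm a(s,0)=\bm0$. Let $B_s$ be the corresponding function $B$, and define
$$
F_u=F+\frac{\partial}{\partial u}\{u(1-u)B_u\}.
$$
The coefficients of $F_u-F$ on $D_0,\dots,D_6$ are $O(\eps)$ uniformly in $u$, so $F_u\in\FF$ for small $\eps>0$. The coefficient of $D_0$ is $\eps(1-2u)$, so the path is injective. Integration gives $\bar F=F$, $F_s^-=F+(1-s)B_s$ and $F_s^+=F-sB_s$. The last two c.d.f.s have the same six moments, so all drifts vanish.

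By~\eqref{eq:riemann}, $\psi_{f,n}\le C/n$ uniformly in small $\eps$. Proposition~\ref{prop:asym}(i) gives $Z_{f,n}=\OP(1)$. By Proposition~\ref{prop:asym}(ii), the rejection probabilities tend to $\alpha$ along every sequence $\eps=\eps_n\to0$. If the last claim failed for all small fixed $\eps$, a diagonal choice would give such a sequence along which one of them does not tend to $\alpha$. This completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:GEV}}
\label{app:GEV}

\begin{proof}
(i) Four tests are covered by Propositions~\ref{prop:PWM}(i) and~\ref{prop:GPWM}. The integral $\int(H_2-H_1)^3$ is nonzero for distinct stochastically ordered c.d.f.s, and is strictly decreasing in the location of $H_2$. The claims for the PWM shape test follow from~\eqref{eq:pair} and Proposition~\ref{prop:drift}(i).

Suppose that $\Psi_{g_\mu}\equiv0$. By Proposition~\ref{prop:PWM} and~\eqref{eq:cubic}, $H_1$ and $H_2$ have equal means and all their mixtures have $r=4/3$. After an affine change of variable, they are, in some order, $K_a$ and $K_1$, where $K_a(x)=\min(1,e^{x/a-1})$ and $0<a<1$. The linear coefficient in~\eqref{eq:cubic} must vanish for this pair. Direct integration gives
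$$
\int K_a^j(K_1-K_a)=\frac{ja}{j+1}-\frac{je^{a-1}}{j+a},\qquad j\in\{0,1,2\}.
$$
As $\pi_{4/3}'(v)=-\frac13+\frac83v-3v^2$, that coefficient is
$$
\int\pi'_{4/3}(K_a)(K_1-K_a)=\frac{2a}3\{e^{\varphi(a)}-1\},\qquad \varphi(a)=a-1+\log\frac{1+5a}{a(1+a)(2+a)} .
$$
Now $\varphi(1)=0$, and
$$
\varphi'(a)=1-\frac1{a(1+5a)}-\frac1{1+a}-\frac1{2+a}
$$
is strictly increasing and vanishes at $1$. Hence $\varphi>0$ on $(0,1)$, a contradiction.

(ii) The c.d.f.\ $F=G_{\mu,\sigma,\xi}$ has a bounded density and a moment of some order $p>2$. Condition~\ref{cond:class} holds with $\FF$ the set of c.d.f.s whose Lipschitz constant and $p$th absolute moment are at most a suitable constant. Let $D=F(\cdot-\delta_n)-F$. Then $\|D\|_2^2\le\|D\|_1\|D\|_\infty\le C\delta_n^2$. The integral of $|D|$ over a large fixed interval is at least $\delta_n/2$, so the Cauchy--Schwarz inequality gives $\|D\|_2^2\ge\delta_n^2/C$. If $n^{1/4}\delta_n\to\infty$, apply Proposition~\ref{prop:rate}(i) to the first $\ip{nt}$ observations.

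Along the mixtures $F+wD$, $w\in[0,1]$, each integral in~\eqref{eq:lambda} takes equal values at the two ends and has second derivative at most $6\|D\|_2^2$ in absolute value. Both integrals are thus constant up to $O(\delta_n^2)$. Since $g_\sigma$ and $g_\xi$ are smooth functions of them, $\psi_{g_\sigma,n}+\psi_{g_\xi,n}=O(\delta_n^2)$. If $n^{1/4}\delta_n\to0$, Proposition~\ref{prop:asym}(ii) applies.
\end{proof}

\end{document}
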